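# The Total Loss Landscape Is Not Enough: Separating Individual Sharpness-Aware Minimization from Every Global Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Song et al. argue that in domain generalization one should flatten the loss of each source domain instead of the total loss. We show that the difference can decide whether learning is possible at all. We construct bounded, smooth, nonconvex domain losses on a Hilbert space and draw $S$ source domains independently from an unknown distribution. For every such distribution, every minimizer of the individual sharpness-aware objective with radius $S^{-1/2}$ has expected excess risk $O(\sqrt{\log S/S})$ on an unseen domain. In contrast, for every $S\ge2$, every rule that sees only the total loss has worst-case excess risk at least $0.9$, even if it knows the whole landscape exactly. In $\mathbb R^d$, when losses are known to precision $d^{-4}$, a second family is learned to constant accuracy by individual sharpness minimization from $O(1)$ domains, while rules based on the total loss fail for all $2\le S\le cd/\log^2d$. This is optimal up to the logarithms. The results concern constructed losses and minimizers of the objective, not the iterates of a particular optimizer.

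## 1 Introduction

Domain generalization (DG) asks for a model that performs well on a domain absent from training. Most sharpness-aware methods for DG first average the source losses and then look for a flat minimum of the average. Song et al. [1] observed that averaging can produce *fake flat minima*, which are flat for the total loss but sharp for its components. They proposed minimizing the average individual sharpness instead, and supported this with experiments.

This leaves a basic question. Global sharpness may simply be the wrong statistic of the total loss, so that a better flatness measure, regularizer or prior would repair it. Alternatively, averaging may destroy information that is needed for learning.

We prove that the second alternative occurs. Call a learning rule *global* if it depends on the source domains only through the total loss, viewed as a function of the parameter. This class contains empirical risk minimization (ERM) with any regularizer, global sharpness-aware minimization (SAM) with any neighborhood, Gibbs posteriors with any prior, and all full-batch optimizers. We obtain three results.

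First, there is a single infinite-dimensional problem that individual SAM learns at rate $\sqrt{\log S/S}$ and that no global rule learns (Theorem 3.1). The lower bound holds even for rules given the exact pooled data distribution.

Second, in dimension $d$ and at inverse-polynomial precision, global rules can need $d/\log^2 d$ domains where individual SAM needs a constant number (Theorem 3.2). Plain ERM needs only $O(d)$, so on this problem no global method improves on it by more than logarithmic factors.

Third, on a finite family $Z$ of domains, a global rule can match any learner to constant accuracy with polynomially more domains and an extra factor $\log|Z|$ (Proposition 3.3). This factor is nearly optimal.

The guarantees for individual SAM hold for *every* distribution over the family, and this is the main difficulty. It is easy to hide a good minimum among fake ones for a few chosen distributions. But each fake minimum is then optimal for some other distribution, and the learner must handle that one too.

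## 2 Preliminaries and Related Work

### 2.1 Domain Generalization

Let $Z$ be a countable family of domains. Domain $z$ has loss $\mathcal L_z(\theta)$, where $\theta$ lies in $\mathbb R^d$ or $\ell_2$. Following [2], the sources $z_1,\dots,z_S$ are drawn independently from an unknown distribution $P$ on $Z$. Each source is observed in full. The total loss, the risk on an unseen domain, and the excess risk are

$$
\mathcal L_{\rm s}=\frac1S\sum_{i=1}^S\mathcal L_{z_i},\qquad
\mathcal L_P=\mathbb E_{z\sim P}\mathcal L_z,\qquad
\mathcal R_P(\theta)=\mathcal L_P(\theta)-\inf\mathcal L_P .
$$

Pooled ERM is hard to beat on benchmarks [3]. Domain information is known to help when the goal is low error on most domains [4], when it is available at test time [5], and when computation is limited [6]. Here the goal is average risk, nothing is supplied at test time, and computation is unlimited.

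If each domain is treated as one example, this is the general learning setting of Shalev-Shwartz et al. [7], which is the closest earlier work. They showed that ERM can fail on learnable convex problems. Later work obtained failure in linear dimension [8, 9], failure of flat minima [10], and iteration lower bounds for full-batch methods [11]. All these convex problems are learned by regularized ERM, which is a global rule. In multiclass classification, proper learners [12] and local regularizers [13] can fail. To our knowledge, it was not known that a properly learnable problem can defeat every rule based on the empirical risk function.

### 2.2 Sharpness-Aware Minimization

Global SAM [14] minimizes $\sup_{\|\epsilon\|\le\rho}\mathcal L_{\rm s}(\theta+\epsilon)$. The individual sharpness of [1] and the *individual SAM objective* are

$$
\mathcal S_z(\theta;\rho)=\sup_{\|\epsilon\|\le\rho}\mathcal L_z(\theta+\epsilon)-\mathcal L_z(\theta),\qquad
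F_\rho(\theta)=\mathcal L_{\rm s}(\theta)+\frac1S\sum_{i=1}^S\mathcal S_{z_i}(\theta;\rho).
$$

Theorem 3.2 of [1] aims to separate these objectives through a worst-case risk. Its counterexample uses two identical domains, for which the objectives coincide, so it does not give a separation. We do not use that theorem.

A **global rule** is a possibly randomized map from the function $\mathcal L_{\rm s}$ to a parameter. It may depend on $S$ and on the family. It works at **precision $\eta$** if it instead receives a function $\widetilde{\mathcal L}$, chosen adversarially from the sample, with $\|\widetilde{\mathcal L}-\mathcal L_{\rm s}\|_\infty\le\eta$.

Throughout, $c$ and $C$ denote positive absolute constants. A loss is **regular** if it takes values in $[0,33]$, equals $33$ outside the ball of radius $14$, and both it and its gradient are $C$-Lipschitz.

## 3 Rethinking the Total Loss in Domain Generalization

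### 3.1 Fake Flat Minima Can Be Undetectable

**Theorem 3.1.** *There are countably many finitely supported data distributions $(\mathcal D_z)_{z\in Z}$ and regular losses $\ell(\cdot,x)$ on $\ell_2$ such that, with $\mathcal L_z=\mathbb E_{x\sim\mathcal D_z}\ell(\cdot,x)$, the following hold for every $S\ge2$.*

*(i) For every $P$ and every $\rho\in[S^{-1/2},1]$, the objective $F_\rho$ attains its minimum, and any choice of minimizer $\hat\theta$ satisfies*

$$
\mathbb E\,\mathcal R_P(\hat\theta)\le C\left(\sqrt{\frac{\log S}{S}}+\rho^2\right).\tag{1}
$$

*(ii) For every randomized rule $\tilde\theta$ that receives only the pooled distribution $\frac1S\sum_i\mathcal D_{z_i}$, there is a $P$ with $\min\mathcal L_P=0$ and $\mathbb E\,\mathcal R_P(\tilde\theta)\ge0.9$.*

The proof is in Appendix C. Part (ii) covers every global rule. It also covers SAM with minibatches of any size drawn from the pooled data.

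In the hard instances, $100$ designated minima have zero loss on every source domain, and only one of them generalizes. Given the pooled data, each is equally likely to be that one. The correct minimum has strictly the smallest individual sharpness.

### 3.2 Analysis of the Price of Pooling

**Theorem 3.2.** *Let $\eta\in(0,\frac12]$, and let $d,N\ge2$ be integers with $N\le cd/(\log d\,\log(1/\eta))$. There is a finite family of regular losses on $\mathbb R^d$, with $\log|Z|\le CN\log N\log(1/\eta)$, such that the following hold.*

*(i) For every $S\ge2$, every $P$ and every $\rho\in(0,1]$, bound (1) holds for any $\hat\theta$ with $F_\rho(\hat\theta)\le\min F_\rho+c\rho^2/(dS)$.*

*(ii) For every $2\le S\le N$ and every global rule $\tilde\theta$ at precision $\eta$, there is a $P$ with $\min\mathcal L_P=0$ and $\mathbb E\,\mathcal R_P(\tilde\theta)\ge0.4$.*

Take $\eta=d^{-4}$, $\rho^2=1/S$ and $S\le d$. For large $d$, the tolerance in (i) exceeds $2\eta$. The separation therefore persists when individual SAM also sees its losses only to precision $\eta$.

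For any regular family on $\mathbb R^d$, the standard entropy bound shows that ERM at precision $\eta$ has expected excess risk $O(\sqrt{d/S}+\eta)$. So the range $S\le cd/\log^2d$ is optimal up to the logarithms. The size of the family is nearly optimal as well.

**Proposition 3.3.** *Let $2\le|Z|<\infty$, let the losses take values in $[0,1]$, and let $\varepsilon\in(0,1]$. Suppose some learner attains expected excess risk at most $\varepsilon$ from $m\ge1$ domains, for every $P$. If $S\ge6m^2\varepsilon^{-3}\ln|Z|$, then some global rule at precision $1/S$ attains expected excess risk at most $5\varepsilon$, for every $P$.*

The proof is in Appendix D. For comparison, Theorem 3.2 with $\eta=1/N$ gives, at constant accuracy, $m=O(1)$ and $\log|Z|=O(N\log^2N)$, while $N$ domains do not suffice for a global rule.

## 4 Methodology

We arrange domains on a locally tree-like graph so that different samples have the same average. We then build losses whose individual sharpness measures distance in this graph. Minimizing it confines the solution to a path between two source domains, and such paths are easy to learn.

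### 4.1 Different Samples with the Same Average

Fix integers $r\ge n\ge2$ and $K\ge2$, and put $M=100n^2$. Consider a finite bipartite graph whose vertices are called *types* and *pools*. Each pool $p$ has $K$ neighbors and a label $A(p)$, which is an $n$-element subset of $[M]$. Each type has exactly one neighboring pool with each possible label.

A *walk* is a non-backtracking sequence $W=(u_0,p_1,u_1,\dots,p_m,u_m)$ of adjacent vertices from a type to a type. Write $A_j=A(p_j)$. The cost of $W$ is $0$ if $m=0$, and otherwise

$$
\operatorname{cost}(W)=1+\sum_{j<m}|A_j\setminus A_{j+1}|\ \ge m .
$$

The graph is an **$(n,K,r)$-design** if any two types, equal or not, are joined by at most one walk of cost at most $5r$. Let $\operatorname{dist}(u,w)$ be the least cost of a walk from $u$ to $w$, or $\infty$ if there is none.

The domains are the pairs $z=(u,a)$, where $u$ is a type and $a\in[M]$. Put $k_W(a,b)=\mathbf 1[a=b]$ if $m=0$, and otherwise

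$$
k_W(a,b)=\frac{\mathbf 1[a\in A_1]\,\mathbf 1[b\in A_m]}{n}\prod_{j<m}\frac{|A_j\cap A_{j+1}|}{n}.\tag{2}
$$

If $\operatorname{cost}(W)\ge r$, the product in (2) is at most $\delta:=e^{-(r-1)/n}$.

The *ideal kernel* is $k^\circ((u,a),(w,b))=k_W(a,b)$ if a walk $W$ from $u$ to $w$ has cost less than $r$, and is $0$ otherwise. Any kernel $k:Z\times Z\to[0,1]$ defines a *gain*

$$
g(w,z)=\sum_b k(z,(w,b)).
$$

The gain of $k^\circ$ is denoted by $g^\circ$. We call $k$ **admissible** if

$$
k(z,z)=1,\qquad k(z,z')\le\tfrac12\ \ (z'\ne z),\qquad g\le1,\qquad
\frac1M\sum_a g(w,(u,a))\le\frac1{200}\ \ (w\ne u).\tag{3}
$$

By (2), $k^\circ$ is admissible. We also use disjoint unions of designs, with kernel zero between different designs. The parameters $n,M,r$ then refer to the design in question.

**Lemma 4.1 (approximate pooling).** *There is an $(n,2,r)$-design with $\exp(O(r\log n))$ domains. In any design, fix a pool $p$, a type $w$ and a domain $z'$. As $u$ ranges over the neighbors of $p$, each of the averages*

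$$
\frac1n\sum_{a\in A(p)}k^\circ((u,a),z'),\qquad \frac1n\sum_{a\in A(p)}g^\circ(w,(u,a))
$$

*varies by at most $\delta$.*

**Lemma 4.2 (exact pooling).** *Suppose $\gamma:=M\delta\le1/M$. There are an $(n,K,r)$-design and nonempty finite sets $B_z$ of equal size with the following properties.*

*(a) For each type $u$, the sets $B_{(u,a)}$, $a\in[M]$, are disjoint.*

*(b) For each pool $p$, the union $\bigcup_{a\in A(p)}B_{(u,a)}$ is the same for all neighbors $u$ of $p$.*

*(c) The kernel $k(z,z')=|B_z\cap B_{z'}|/|B_z|$ is admissible, and $|g-g^\circ|\le\gamma$.*

Both lemmas are proved in Appendix A.

### 4.2 From Kernels to Loss Landscapes

Choose unit vectors $v_z$ with $|\langle v_z,v_{z'}\rangle|\le\frac12$ for $z\ne z'$. In $\ell_2$, take them orthonormal. In $\mathbb R^d$, normalized random sign vectors work once $d\ge C\log|Z|$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0.8]$ and has $\chi(1)=1$. Define

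$$
\psi_z(\xi)=\|\xi\|^2\chi\!\left(\frac{\langle v_z,\xi\rangle^2}{\|\xi\|^2}\right),\qquad
h(w,(u,a))=\frac12+\frac{\min\{\operatorname{dist}(w,u),r\}}{2r},
$$

with $\psi_z(0)=0$. Since $\psi_z$ is homogeneous of degree two, its Hessian away from zero has norm at most an absolute constant $\beta\ge1$. For an admissible kernel, set

$$
q_{w,z}(\xi)=\|\xi\|^2+\frac1\beta\sum_{z'}k(z,z')\,h(w,z')\,\psi_{z'}(\xi).
$$

The *well* of a type $w$ is the ball of radius $4$ around $\theta_w=10v_{(w,1)}$. The wells are disjoint. Fix a smooth $\kappa:[0,\infty)\to[0,1]$ equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$. Put $\mathcal L_z=33$ outside the wells, and inside them put

$$
\mathcal L_z(\theta_w+\xi)=\kappa(\|\xi\|)\bigl[1-g(w,z)+q_{w,z}(\xi)\bigr]+33\bigl[1-\kappa(\|\xi\|)\bigr].\tag{4}
$$

The loss $\mathcal L_z$ is an affine function of the row $k(z,\cdot)$, so samples with the same average row have the same total loss. Individual sharpness takes a maximum over the row, and this recovers what averaging loses.

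Write $\lambda=\rho^2/\beta$ and

$$
\hat g(w)=\frac1S\sum_i g(w,z_i),\qquad g_P(w)=\mathbb E_{z\sim P}\,g(w,z),\qquad
J(w)=1-\hat g(w)+\frac\lambda S\sum_i h(w,z_i).
$$

**Lemma 4.3.** *The losses (4) are regular. On the well of $w$, we have $\mathcal L_z\ge1-g(w,z)$, with equality at $\theta_w$. For $0<\rho\le1$,*

$$
\mathcal S_z(\theta_w;\rho)=\rho^2+\lambda h(w,z),\qquad \inf F_\rho=\rho^2+\inf J .
$$

*If $F_\rho(\theta)\le\inf F_\rho+\tau$ with $\tau<1$, then some type $w$ satisfies $J(w)\le\inf J+\tau$ and $\mathcal L_P(\theta)\le1-g_P(w)+4\tau$.*

### 4.3 How Individual Sharpness Controls the Risk

Write $z_i=(u_i,a_i)$. Let $\mathcal C$ be the set of types that lie on a walk of cost at most $3r$ from some $u_i$ to some $u_j$, where $i=j$ is allowed.

**Lemma 4.4.** *Let $0<\rho\le1$ and $J(w)\le\inf J+\tau$. Suppose that $|g-g^\circ|\le\gamma$ on the design containing $w$, and that $2\gamma+\tau<\lambda/(2rS)$. Then $w\in\mathcal C$.*

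**Lemma 4.5.** *For every $P$ and $S\ge2$,*

$$
\mathbb E\max_{w\in\mathcal C}|\hat g^\circ(w)-g^\circ_P(w)|\le C\sqrt{\log S/S}.
$$

This bound does not depend on $n$, $K$ or $r$. Lemmas 4.3–4.5 are proved in Appendix B.

## 5 Discussion and Future Directions

There are smooth problems on which individual SAM succeeds and no processing of the total loss can replace it. The distinction between global and individual sharpness drawn in [1] is therefore a difference in available information.

These are worst-case separations. They do not say that individual SAM learns every learnable problem, or that the DGSAM algorithm of [1] finds the required minimizers. Two questions remain open. Does a comparable gap occur for a standard network architecture? And does the nearly linear lower bound of Theorem 3.2 hold at precision zero? Our exact construction is too large to give that rate.

## References

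[1] Y. Song, Y. Hwang, J. Lee, H. Lee, D.-Y. Lim. Global sharpness-aware minimization is suboptimal in domain generalization: towards individual sharpness-aware minimization. arXiv:2503.23430, 2025.

[2] G. Blanchard, G. Lee, C. Scott. Generalizing from several related classification tasks to a new unlabeled sample. NeurIPS, 2011.

[3] I. Gulrajani, D. Lopez-Paz. In search of lost domain generalization. ICLR, 2021.

[4] C. Dwork, L. Hu, H. Shao. How many domains suffice for domain generalization? arXiv:2506.16704, 2025.

[5] Y. Zhu, N. Deng, N. Shi, A. Gangrade, C. Scott. Domain generalization under posterior drift. arXiv:2510.04441, 2025.

[6] V. Garg, A. Kalai, K. Ligett, Z. S. Wu. Learn to expect the unexpected: probably approximately correct domain generalization. AISTATS, 2021.

[7] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. JMLR, 2010.

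[8] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS, 2016.

[9] T. Burla, R. Livni. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350, 2026.

[10] M. Schliserman, S. Vansover-Hager, T. Koren. Flat minima and generalization: insights from stochastic convex optimization. Preprint, 2025.

[11] I. Amir, Y. Carmon, T. Koren, R. Livni. Never go full batch (in stochastic convex optimization). NeurIPS, 2021.

[12] A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. COLT, 2014.

[13] E. Hou. Local regularization does not characterize multiclass PAC learnability. arXiv:2607.23449, 2026.

[14] P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.

[15] G. Margulis. Explicit constructions of graphs without short cycles and low density codes. Combinatorica, 1982.

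[16] G. Arzhantseva, E. Guentner, J. Špakula. Coarse non-amenability and coarse embeddings. GAFA, 2012.

[17] M. Otto. Highly acyclic groups, hypergraph covers, and the guarded fragment. JACM, 2012.

[18] M. Ito, A. Saito, T. Nishizeki. Secret sharing scheme realizing general access structure. Globecom, 1987.

[19] N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[20] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Annals of Probability, 1990.

[21] M. Dudík, S. Phillips, R. Schapire. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. JMLR, 2007.

# Appendix

## A Proofs of Section 4.1

### A.1 Proof of Lemma 4.1

**A small design.** We adapt Margulis's construction of graphs with large girth [15]. Sanov's theorem states that

$$
X=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad Y=\begin{pmatrix}1&0\\2&1\end{pmatrix}
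$$

freely generate a free group. Hence the matrices $X^jYX^{-j}$, for $1\le j\le D=\binom Mn$, freely generate a subgroup. Their entries are $O(D^2)$. Index them as $t_A$ by the labels $A$.

For a prime $\nu$, let $\Gamma=\mathrm{SL}_2(\mathbb F_\nu)$. The types are $\{0,1\}\times\Gamma$. For each label $A$ and each $x\in\Gamma$, a pool with label $A$ joins $(0,x)$ to $(1,xt_A)$.

A walk is determined by its starting type and its labels. It multiplies the group coordinate by $t_{A_1}t_{A_2}^{-1}t_{A_3}\cdots$, with opposite exponents if it starts on side $1$. Consecutive labels differ, so these words are reduced. For a fixed starting side, distinct label sequences therefore give distinct integer matrices.

There are at most $(nM)^j$ labels $A'$ with $|A\setminus A'|=j$. Summing over compositions of the cost, the number of label sequences of cost at most $5r$ is at most

$$
1+M^n(2nM)^{5r}=\exp(O(r\log n)).
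$$

Their matrices have entries of size at most $(CD^2)^{5r}$. Two distinct such matrices are thus congruent modulo only $O(r\log D)$ primes. In total, $\exp(O(r\log n))$ primes cause a coincidence. Since the $j$th prime is $O(j^2)$, some prime $\nu\le\exp(O(r\log n))$ causes none. This gives a design with at most $2M\nu^3$ domains.

**The averages.** Write $z'=(w,b)$. If every neighbor of $p$ has distance at least $r$ from $w$, all the averages vanish.

Otherwise some neighbor has a walk to $w$ of cost less than $r$. This gives a non-backtracking sequence $(p_1,y_1,\dots,p_l,y_l)$ with $p_1=p$ and $y_l=w$. Each neighbor $u$ of $p$ then has a walk $W_u$ to $w$: prepend $u$ if $u\ne y_1$, and delete $p_1$ if $u=y_1$. Its cost is at most $r+n\le 5r$. By uniqueness, the ideal kernel from $u$ to $w$ is $k_{W_u}$ if this cost is less than $r$, and zero otherwise.

In both cases $u\ne y_1$ and $u=y_1$, formula (2) gives

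$$
\frac1n\sum_{a\in A(p)}k_{W_u}(a,b)=\frac{\mathbf 1[b\in A(p_l)]}{n}\prod_{j<l}\frac{|A(p_j)\cap A(p_{j+1})|}{n}.
$$

The right side does not depend on $u$. If all the $W_u$ have cost less than $r$, the averages agree. If one has cost at least $r$, the product is at most $\delta$. Then all the averages, and their sums over $b$, lie in $[0,\delta]$. ∎

### A.2 Proof of Lemma 4.2

We use the $\mathbb Z_2$-homology cover, as in [16]. Covers that control intersections of sets appear in [17], and the form of our data points is borrowed from replicated secret sharing [18].

Given a finite graph with a base vertex $y_0$, define its *parity cover* as follows. The vertices are pairs $(y,E)$, where $E$ is a set of edges whose set of odd-degree vertices is $\{y\}\triangle\{y_0\}$. For each edge $f=yy'$, join $(y,E)$ to $(y',E\triangle\{f\})$. This is a finite cover of the component of $y_0$.

A cycle in the parity cover projects to a closed non-backtracking sequence that uses each edge an even number of times. The edges it uses contain a cycle. So the parity cover at least doubles the girth. Every cover inherits labels, degrees and lower bounds on girth.

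**Step 1: large girth.** Start from the complete bipartite graph with $K$ types and one pool for each label. Repeated parity covers give a graph $G_0$ of girth greater than $20r$. A walk of cost at most $5r$ has at most $10r$ edges, so every finite cover of $G_0$ is an $(n,K,r)$-design.

**Step 2: independent relabeling.** Let $T$ be the set of families $\pi=(\pi_f)$ indexed by the edges of $G_0$. Here $\pi_f$ is a permutation of $[M]$ that fixes every element outside the label of the pool of $f$. Put $\Omega=[M]\times T$. Each edge $f$ defines a permutation $\Pi_f(a,\pi)=(\pi_f(a),\pi)$ of $\Omega$.

Let $H$ be the cover of $G_0$ with vertices $(x,\sigma)$, where $\sigma\in\operatorname{Sym}(\Omega)$. For an edge $f$ from a type $u$ to a pool $p$, join $(u,\sigma)$ to $(p,\Pi_f\sigma)$.

For a vertex $y=(x,\sigma)$, let $\alpha_y(\omega)$ be the first coordinate of $\sigma(\omega)$. Each fiber of $\alpha_y$ has size $|T|$. For a pool $p$ of $H$, put $\Omega_p=\alpha_p^{-1}(A(p))$. Since $\pi_f$ preserves the label of its pool,

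$$
\Omega_p=\alpha_y^{-1}(A(p))\quad\text{for every neighbor }y\text{ of }p.\tag{5}
$$

Consider a path in $H$ with at most $2r$ edges, and let $\omega$ be uniform on $\Omega$. At the first vertex, $\sigma(\omega)=(a,\pi)$ is uniform. Each step applies some $\pi_f^{\pm1}$ to the first coordinate. The path projects to distinct edges of $G_0$, so these permutations are independent. This gives the following property.

> (∗) Suppose the current value of $\alpha$ lies in $A(p)$ and the path crosses an edge at the pool $p$. Conditionally on the past, the new value is uniform on $A(p)$.

**Step 3: the sets.** Let $G$ be the parity cover of $H$. This is our design. For $\omega\in\Omega$, let $E_\omega$ be the set of edges of $H$ whose pool $p$ satisfies $\omega\in\Omega_p$. For a type $u=(y,E)$ of $G$, define

$$
B_{(u,a)}=\{(\omega,\,E\setminus E_\omega):\alpha_y(\omega)=a\}.
$$

These sets have size $|T|$ and satisfy (a).

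For (b), let $(p,E')$ be a pool adjacent to $u$. The sets $E$ and $E'$ differ only in the edge $yp$, which lies in $E_\omega$ whenever $\omega\in\Omega_p$. By (5),

$$
\bigcup_{a\in A(p)}B_{(u,a)}=\{(\omega,\,E'\setminus E_\omega):\omega\in\Omega_p\}.
$$

This depends only on the pool.

For (c), take distinct types $u=(y,E)$ and $w=(y',E')$. Their points over $\omega$ coincide exactly when $E\triangle E'\subseteq E_\omega$. Equivalently, $\omega\in\Omega_p$ for every pool $p$ touched by $E\triangle E'$.

The set $E\triangle E'$ is nonempty, and its odd-degree vertices are $\{y\}\triangle\{y'\}$. It therefore contains a cycle or is a single path from $y$ to $y'$. Since the girth exceeds $20r$, one of the following cases holds.

*Case 1: $E\triangle E'$ is a path with fewer than $2r$ edges.* It lifts to a walk $W$ from $u$ to $w$. Property (∗) gives $k((u,a),(w,b))=k_W(a,b)$. By the girth bound, no other walk from $u$ to $w$ has cost less than $r$. So $g=g^\circ$ if $\operatorname{cost}(W)<r$. Otherwise $g^\circ=0$ and $g\le\delta$. Conditions (3) follow from (2).

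*Case 2: $E\triangle E'$ contains a path with $2r$ edges.* This path meets at least $r$ pools, and consecutive labels differ. By (∗), the fraction of $\omega$ that lie in all the corresponding sets $\Omega_p$ is at most $(1-1/n)^{r-1}\le\delta$. Hence

$$
g(w,(u,a))\le\delta|\Omega|/|T|=\gamma\le1/M,
$$

which gives (3). A walk of cost less than $r$ would put us in Case 1, so $g^\circ(w,(u,a))=0$. ∎

## B Proofs of Sections 4.2 and 4.3

### B.1 Proof of Lemma 4.3

The lines through the vectors $v_z$ are at least $60^\circ$ apart, and $\psi_z$ is supported within $27^\circ$ of its line. Near any $\xi\ne0$, at most one term of the sum in $q=q_{w,z}$ is therefore nonzero. It follows that $q$ is even, its gradient is $3$-Lipschitz, and

$$
\|\xi\|^2\le q(\xi)\le2\|\xi\|^2,\qquad q(\xi)-\tfrac12\|\xi\|^2\ \text{ is convex}.
$$

The first bracket in (4) lies in $[0,33]$ on the well. This proves regularity, and also

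$$
\mathcal L_z(\theta_w+\xi)\ge1-g(w,z)+\|\xi\|^2\qquad(\|\xi\|\le4).
$$

For $z'\ne z$, admissibility gives $k(z,z')h(w,z')\le\frac12\le h(w,z)$. So the maximum of $q$ on the ball of radius $\rho$ is $\rho^2+\lambda h(w,z)$, attained at $\pm\rho v_z$. This is the sharpness formula, and it gives $F_\rho(\theta_w)=\rho^2+J(w)\le3$.

By evenness and strong convexity,

$$
\tfrac12\bigl[q(\xi+\rho v_z)+q(\xi-\rho v_z)\bigr]
=\tfrac12\bigl[q(\rho v_z+\xi)+q(\rho v_z-\xi)\bigr]
\ge q(\rho v_z)+\tfrac12\|\xi\|^2 .
$$

For $\|\xi\|\le2$, the cutoff equals $1$ at both points $\xi\pm\rho v_z$. Hence

$$
F_\rho(\theta_w+\xi)\ge F_\rho(\theta_w)+\tfrac12\|\xi\|^2 .
$$

At distance greater than $2$ from all centers, $F_\rho\ge\mathcal L_{\rm s}\ge4$. Thus $\inf F_\rho=\rho^2+\inf J$. Moreover, a $\tau$-minimizer has the form $\theta_w+\xi$ with $J(w)\le\inf J+\tau$ and $\|\xi\|^2\le2\tau$. The risk bound follows from $q(\xi)\le4\tau$. ∎

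### B.2 Proof of Lemma 4.4

Suppose $w\notin\mathcal C$. In particular, $w$ is not one of the $u_i$. Let $I=\{i:\operatorname{dist}(w,u_i)<r\}$.

If $I$ is empty, then $J(w)\ge1-\gamma+\lambda$, whereas $J(u_1)\le1-1/S+\lambda$. This contradicts $\gamma+\tau<1/S$.

So $I$ is nonempty. For $i\in I$, let $W_i$ be the walk from $w$ to $u_i$ of cost less than $r$. If two of these walks began with different pools, joining them would give a walk through $w$ of cost at most $2r+n\le3r$. This would put $w$ in $\mathcal C$. Hence they all begin with the same pool.

Choose $i_0\in I$, and let $w'$ be the next type on $W_{i_0}$. We compare $w'$ with $w$ on each source.

- If $i\in I$ and the next type on $W_i$ is $w'$, delete the first step. The ideal gain does not decrease. The cost drops by at least one, so $h$ drops by at least $1/(2r)$.
- If $i\in I$ and the next type is not $w'$, replace the initial vertex $w$ by $w'$. This gives a walk with the same labels, so $g^\circ$ and $h$ are unchanged.
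- If $i\notin I$, then $g^\circ(w,z_i)=0$ and $h(w,z_i)=1$. These are the worst possible values.

The first case occurs for $i_0$. Passing between $g^\circ$ and $g$ costs at most $\gamma$ at each of $w$ and $w'$. Therefore

$$
J(w')\le J(w)+2\gamma-\frac{\lambda}{2rS}<J(w)-\tau,
$$

a contradiction. ∎

### B.3 Proof of Lemma 4.5

**Gains are unimodal along short walks.** Let $w_0,\dots,w_m$ be the types on a walk of cost at most $3r$, and let $z=(u,a)$. We claim that $f_t(z)=g^\circ(w_t,z)$ is first nondecreasing and then nonincreasing in $t$.

We may assume that $u$ has a walk of cost less than $r$ to some $w_t$, since otherwise the sequence is zero. Lift both walks to the universal covering tree so that they meet at the lift of $w_t$.

The geodesic from the lift of $u$ to the lift of any $w_s$ consists of a piece of each walk, with at most one new pair of consecutive labels. Its cost is at most $r+3r+n\le5r$. By uniqueness, it determines $g^\circ(w_s,z)$.

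As $s$ moves in either direction from the point nearest to the lift of $u$, these geodesics extend one another. Extending a walk cannot lower its cost or raise $\sum_bk_W(a,b)$. This proves the claim.

Consequently $f_t=f_t^+-f_t^-$, where $f_t^+=\max_{s\le t}f_s$ and $f_t^-=f_t^+-f_t$ are both nondecreasing in $t$ and take values in $[0,1]$.

**One fixed walk.** The Dvoretzky–Kiefer–Wolfowitz inequality [20] states that the uniform deviation $\Delta$ of an empirical distribution function from $l$ independent samples satisfies $\Pr(\Delta>x)\le2e^{-2lx^2}$. Integrating gives $\mathbb E e^{l\Delta^2}\le3$.

Any nondecreasing family with values in $[0,1]$ can be written as $\Pr(Y\le t\mid z)$ for an auxiliary random variable $Y$. By conditional Jensen, its uniform deviation obeys the same moment bound. Applying this to $f^+$ and $f^-$ and using convexity, the uniform deviation $\Delta$ of $(f_t)$ satisfies $\mathbb E e^{l\Delta^2/4}\le3$.

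**All walks.** We finish with a sample compression argument [19]. The case $S=2$ is trivial, so let $S\ge3$.

For each pair $(i,j)$, condition on $z_i$ and $z_j$, and on one further source if $i=j$. There is at most one walk of cost at most $3r$ from $u_i$ to $u_j$, and it is now fixed. Let $\Delta_{ij}$ be its uniform deviation on the remaining $S-2$ sources, or zero if there is no such walk. The moment bound and Jensen's inequality give

$$
\mathbb E\max_{i,j}\Delta_{ij}\le2\sqrt{\frac{\ln(3S^2)}{S-2}}.
$$

Restoring the two omitted sources adds at most $2/S$. ∎

## C Proofs of Theorems 3.1 and 3.2

### C.1 The two families

**Theorem 3.1.** For each $n\ge2$, choose $r\ge n$ so large that

$$
\gamma=Me^{-(r-1)/n}<\frac{4^{-M}}{4\beta r}.\tag{6}
$$

Take the disjoint union of the designs from Lemma 4.2 with $K=100$, using disjoint ground sets. Let $\mathcal D_z$ be uniform on $B_z$.

Define $\ell(\cdot,x)$ by (4), with the row $k(z,z')$ replaced by $\mathbf 1[x\in B_{z'}]$. The corresponding gain lies in $\{0,1\}$ by Lemma 4.2(a). The proof of regularity uses only that the row and the gain lie in $[0,1]$, so $\ell(\cdot,x)$ is regular. Since (4) is affine in the row, $\mathbb E_{x\sim\mathcal D_z}\ell(\cdot,x)=\mathcal L_z$.

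**Theorem 3.2.** Put $r=\lceil N\ln(17/\eta)\rceil+1$. Take the disjoint union of the designs from Lemma 4.1 for $2\le n\le N$, with $k=k^\circ$. Then $\log|Z|=O(r\log N)$. If $c$ is small enough, we have $r\le d$ and the vectors $v_z$ exist in $\mathbb R^d$.

### C.2 Upper bounds

On a design that contains no source, $J=1+\lambda$. Only finitely many types lie in the other designs. Thus $J$ attains its minimum, and so does $F_\rho$.

Let $\tau=0$ for Theorem 3.1 and $\tau=c\rho^2/(dS)$ for Theorem 3.2. Let $\hat w$ be the type given by Lemma 4.3. Since $h\in[\frac12,1]$, every fixed type $w$ satisfies $\hat g(\hat w)\ge\hat g(w)-\lambda/2-\tau$. Also $\inf\mathcal L_P=\inf_w(1-g_P(w))$. Taking expectations gives

$$
\mathbb E\,\mathcal R_P(\hat\theta)\le\mathbb E|\hat g(\hat w)-g_P(\hat w)|+\lambda/2+5\tau.\tag{7}
$$

For Theorem 3.2, take $c<1/(2\beta)$. Lemma 4.4 applies with $\gamma=0$, so $\hat w\in\mathcal C$. Lemma 4.5 and (7) give (1).

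For Theorem 3.1, split the designs according to $M$.

*Designs with $2^M\ge S$.* Since $\lambda\ge1/(\beta S)$, condition (6) gives $2\gamma<\lambda/(2rS)$ and $\gamma\le1/S$. If $\hat w$ lies in such a design, then $\hat w\in\mathcal C$ by Lemma 4.4. Its deviation is at most $\max_{\mathcal C}|\hat g^\circ-g_P^\circ|+2/S$, which Lemma 4.5 controls.

*Designs with $2^M<S$.* Let $\phi_z=\mathbf 1_{B_z}/\sqrt{|B_z|}$, a unit vector. Then $g(w,z)=\langle\sum_b\phi_{(w,b)},\phi_z\rangle$, and the first vector has norm $\sqrt M\le\sqrt{\log_2S}$. Simultaneously over all types in these designs, the deviation is at most

$$
\sqrt{\log_2S}\ \Bigl\|\frac1S\sum_i\phi_{z_i}-\mathbb E\phi_z\Bigr\|.
$$

Its expectation is at most $\sqrt{\log_2S/S}$.

Adding the two bounds in (7) proves (1). ∎

### C.3 Lower bounds

Use the design with $n=S$. For a type $u$, let $P_u$ be uniform on $\{(u,a):a\in[M]\}$. Then $\mathcal L_{P_u}(\theta_u)=0$. By (3) and Lemma 4.3, $\mathcal L_{P_u}\ge199/200$ everywhere outside the well of $u$.

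Choose $u$ uniformly from the types of this design, and draw the sources from $P_u$. With probability at least $1-n^2/(2M)=199/200$, the indices $a_i$ are distinct. Condition on this event.

The indices form a uniformly random label, which identifies a pool $p$ adjacent to $u$. The edge $(u,p)$ is uniform among all edges. Given $p$, the type $u$ is therefore uniform among the $K$ neighbors of $p$.

In both theorems, the input to the rule can be made to depend only on $p$.

- In Theorem 3.1, the pooled distribution is uniform on the union in Lemma 4.2(b).
- In Theorem 3.2, fix a neighbor $u_p$ of each pool in advance. The adversary supplies the total loss of the sample $\{(u_p,a):a\in A(p)\}$. At each point of a well, at most one $\psi_{z'}$ is nonzero, and it is at most $16$. By Lemma 4.1 and (4), the supplied function differs from $\mathcal L_{\rm s}$ by at most $17\delta\le\eta$. On all samples not of this form, the adversary supplies $\mathcal L_{\rm s}$.

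Given $p$, the output is thus independent of $u$. It lies in at most one well, so it lies in the well of $u$ with probability at most $1/K$. The expected excess risk, averaged over $u$, is at least

$$
\left(\frac{199}{200}\right)^2\left(1-\frac1K\right).
$$

This exceeds $0.9$ for $K=100$ and $0.4$ for $K=2$. Some fixed $u$ attains at least the average. ∎

## D Proof of Proposition 3.3

We combine regularized maximum entropy [21] with stability [7]. For a distribution $\mu$ on $Z$, let $\operatorname{Ent}(\mu)$ be its entropy. Put $\Lambda=\ln|Z|/\varepsilon$. Given $\widetilde{\mathcal L}$, the rule computes the minimizer $\hat\mu$ of

$$
\Phi(\mu)=\Lambda\|\mathcal L_\mu-\widetilde{\mathcal L}\|_\infty-\operatorname{Ent}(\mu).
$$

It runs the given learner on $m$ independent draws from $\hat\mu$ and returns the output $\hat\theta$.

Comparing $\hat\mu$ with the empirical distribution of the sources gives $\|\mathcal L_{\hat\mu}-\mathcal L_{\rm s}\|_\infty\le\varepsilon+2/S$. Conditionally on the sources, the learner's guarantee for $\hat\mu$ therefore yields

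$$
\mathbb E\,\mathcal L_{\rm s}(\hat\theta)\le\inf\mathcal L_{\rm s}+3\varepsilon+4/S .
$$

Replacing one source changes $\widetilde{\mathcal L}$ uniformly by at most $3/S$, and so changes $\Phi$ by at most $3\Lambda/S$. By Pinsker's inequality, $\Phi$ is $1$-strongly convex for $\|\cdot\|_1$. The old and new minimizers thus satisfy $\|\hat\mu-\hat\mu'\|_1^2\le6\Lambda/S$. The laws of the two outputs differ in total variation by at most

$$
\frac m2\sqrt{6\Lambda/S}\le\frac\varepsilon2 .
$$

Let $\hat\theta^{(i)}$ be the output after replacing $z_i$ by an independent copy. Then

$$
\mathbb E\bigl[\mathcal L_P(\hat\theta)-\mathcal L_{\rm s}(\hat\theta)\bigr]
=\frac1S\sum_i\mathbb E\bigl[\mathcal L_{z_i}(\hat\theta^{(i)})-\mathcal L_{z_i}(\hat\theta)\bigr]\le\frac\varepsilon2 .
$$

Finally, $\mathbb E\inf\mathcal L_{\rm s}\le\inf\mathcal L_P$ and $4/S\le\varepsilon$. The expected excess risk is therefore at most $5\varepsilon$. ∎
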